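# The Dominance Problem for Cuts Is Hard Even When the Closure Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study rank-one cuts for simplicial cones in $R^n$ whose Chvátal closure, split closure and integer hull are all obtained by rounding the right-hand sides. For such a cone, $k\le n$ rounded rows close at least a fraction $k/n$ of the integrality gap. We show that, for every fixed $\varepsilon>0$, it is NP-hard to tell whether one Chvátal cut closes the whole gap or $n-n^{\varepsilon}$ split cuts are needed. Using a recent theorem of Hair and Sahai, we show that it is also NP-hard to tell whether one Chvátal cut closes the whole gap or any $k$ split cuts close at most a fraction $(1+\varepsilon)k/n+n^{\varepsilon-1}$. For a second family of simplicial cones, whose integer hull has a single, given, new facet, it is NP-hard to tell whether this facet is a split cut or the split closure closes at most a fraction $n^{-1/9}$ of the gap.

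**Key words:** Dominance problem, validity problem, Chvátal cut, split cut, cut selection, hardness of approximation, shortest vector problem.

## 1. Introduction

Let $P\subseteq R^n$ be a rational polyhedron. If $\pi\in Z^n$ and $\pi x\ge\alpha$ holds on $P$, then $\pi x\ge\lceil\alpha\rceil$ is a *Chvátal cut* [4]. An affine function $\varphi$ with integer coefficients defines a disjunction $(\varphi\le0)\vee(\varphi\ge1)$, and an inequality that holds at every point of $P$ satisfying such a disjunction is a *split cut* [6]. Every Chvátal cut is a split cut. Adding to $P$ all cuts of one kind gives its *Chvátal closure* or its *split closure*. All cuts in this paper have rank one, that is, they are derived from $P$ itself.

The *dominance problem* asks whether a given inequality is implied by $P$ and one cut. The *validity problem* asks whether it holds on the closure, and the *membership problem* asks whether a given point lies in the closure.

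Dominance has a quantitative form. Let $z_{LP}<z_{IP}$ be the minima of a rational objective $cx$ over $P$ and over $P\cap Z^n$, both finite. A set of cuts *closes the fraction $\theta$ of the gap* if adding it to $P$ raises the minimum to $z_{LP}+\theta(z_{IP}-z_{LP})$. Thus a cut dominates $cx\ge z_{IP}$ exactly when it closes the whole gap. The problem of generating a few cuts that raise the bound as much as possible was studied computationally by Coniglio and Tieves [5].

Hardness of the membership problem is due to Eisenbrand [11] for Chvátal cuts and to Caprara and Letchford [3] for split cuts. Cornuéjols and Li [8] introduced the dominance problem. They derived the hardness of all three problems from the closest vector problem, using simplicial cones with a half-integral apex. Later, Cornuéjols, Lee and Li [7] and Brugger and Schulz [2] proved that it is NP-hard to decide whether a constant number of Chvátal cuts, or of $\{0,\frac12\}$-cuts, gives the integer hull. Göös, Koroth, Mertz and Pitassi [12] proved that the length of cutting plane proofs of unrestricted rank is hard to approximate. Del Pia [9] reduced lattice problems to integer programs that are promised to have Chvátal rank one. To our knowledge, earlier work does not say whether dominance stays hard when the closure is known, or how well the best single cut can then be approximated.

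In this paper, we answer both questions on a class where validity and membership are trivial. A *rounding cone* is a set
$$C=\{x\in R^n \mid Ax\ge-b\},\qquad A\in Z^{n\times n}\text{ nonsingular},\quad b\in Q^n,\quad 0\le b_i<1 .$$
Rounding the rows gives the integral cone $\{x\mid Ax\ge0\}$, which is therefore the Chvátal closure, the split closure and the integer hull of $C$. We prove that choosing among the rounded rows is nearly the best that can be done in polynomial time, even when one Chvátal cut closes the whole gap (Theorems 6 and 7). Proposition 8 gives the matching algorithms. We then show that it is NP-hard to recognize whether a facet of the integer hull of a simplicial cone is a split cut, with a polynomial gap (Theorem 10). For Chvátal cuts this last question is easy. The theorem of Hair and Sahai [13], at present a preprint, is used only for the term $n^{\varepsilon-1}$ in Theorem 7.

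## 2. Bounding the denominators of a linear system

We say that it is NP-hard to *distinguish* two cases if a polynomial many-one reduction maps the yes-instances of an NP-complete problem to the first case and the no-instances to the second.

Consider an integer system $Hy=g$ in $m$ unknowns. Its *denominator* $\operatorname{den}(H,g)$ is the least positive integer $t$ such that $Hy=tg$ has a solution $y\in Z^m_+$, and it is $+\infty$ if there is no such $t$. Deciding whether the denominator is 1 is integer feasibility. This is polynomial in bounded dimension [15], so we assume throughout that $m$ is large. We need two gap versions of the problem. The first comes from the shortest vector problem.

**Lemma 1** (Hair and Sahai [13, Theorem 1.4 with $p=1$]). Fix $0<\varepsilon<1$. Given a nonsingular $B\in Z^{N\times N}$ and a positive integer $R$, it is NP-hard to distinguish whether the least $l_1$-norm of a nonzero vector of $BZ^N$ is at most $R$ or greater than $N^{1-\varepsilon}R$.

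**Lemma 2.** Fix $0<\varepsilon<1$. It is NP-hard to distinguish $\operatorname{den}(H,g)=1$ from $\operatorname{den}(H,g)\ge m^{1-\varepsilon}$.

*Proof.* Take an instance of Lemma 1 with $\varepsilon/2$ in place of $\varepsilon$. Use $m=4N+2$ unknowns $y^+,y^-,v^+,v^-\in Z^N_+$ and $p,q\in Z_+$, with the equations
$$y^+-y^-=B(v^+-v^-),\qquad \sum_i(y_i^++y_i^-)+p=R,\qquad \sum_i(R+1)^{i-1}(y_i^+-y_i^-)-q=1 .$$
A nonzero integer vector $y$ with $\|y\|_1\le R$ has $\sum_i(R+1)^{i-1}y_i\ne0$, because the last nonzero term exceeds the sum of the others in absolute value. So if $BZ^N$ contains such a vector, then $y$ or $-y$ gives a solution.

Conversely, take a solution with the right-hand sides multiplied by $t\ge1$. Then $y^+-y^-$ is a nonzero lattice vector of norm at most $tR$. In the second case of Lemma 1 this forces $t>N^{1-\varepsilon/2}\ge m^{1-\varepsilon}$. □

The second version has a smaller gap, but it has 0,1 solutions and an elementary proof. Tables with consistent projections go back to Dinur, Kindler, Raz and Safra [10]. The idea of following entries that do not collide under a projection appears in [13], and reduction modulo small primes is the fingerprinting of Karp and Rabin [16]. Nonnegativity is what makes the argument short here.

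**Lemma 3.** It is NP-hard to distinguish systems $Hy=g$ with a solution in $\{0,1\}^m$ from systems with $\operatorname{den}(H,g)\ge m^{2/17}$.

*Proof.* We reduce from subset sum, with positive integers $a_1,\dots,a_N$ and a target $0\le a_0\le\sum_{i\ge1}a_i$. Let $\ell$ be the number of bits of $\sum_{i\ge1}a_i$. A nonzero integer of absolute value less than $2^\ell$ has fewer than $\ell$ prime divisors. Put $T=(N\ell)^{12}$, and let $\mathcal P$ consist of the first $F=N\ell T^2$ primes.

For each pair $(p,q)\in\mathcal P^2$, form a network with nodes $(i,\alpha,\gamma)$, where $0\le i\le N$, $\alpha\in Z/pZ$ and $\gamma\in Z/qZ$. For $1\le i\le N$ and $\kappa\in\{0,1\}$, an arc goes from $(i-1,\alpha,\gamma)$ to $(i,\alpha+\kappa a_i,\gamma+\kappa a_i)$ and carries the unknown $y_i^{pq}(\alpha,\gamma,\kappa)$. The system states that $y^{pq}$ is a flow of value 1 from $(0,0,0)$ to $(N,a_0,a_0)$. It has further unknowns $y_i^p(\alpha,\kappa)$ and the equations
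$$\sum_\gamma y_i^{pq}(\alpha,\gamma,\kappa)=y_i^p(\alpha,\kappa),\qquad \sum_\alpha y_i^{pq}(\alpha,\gamma,\kappa)=y_i^q(\gamma,\kappa).\tag{1}$$
The primes are $O(F\log F)$. Hence $m=O(NF^4\log^2F)\le T^{17/2}$ for large inputs. A subset with sum $a_0$ defines a path in each network, and these paths give a 0,1 solution.

Now take a nonnegative integer solution whose flows have value $t$, where $1\le t\le T$. It suffices to find a subset with sum $a_0$. We move $t$ tokens on the integers and construct nonempty sets $\mathcal P=\mathcal P_0\supseteq\mathcal P_1\supseteq\dots\supseteq\mathcal P_N$. After step $i$, every token is at a subset sum of $a_1,\dots,a_i$, and the following holds.

$(*)$ For $p\in\mathcal P_i$ and $q\in\mathcal P$, the flow $y^{pq}$ through $(i,\alpha,\gamma)$ equals the number of tokens whose position is $\alpha$ modulo $p$ and $\gamma$ modulo $q$.

For $i=0$, put all tokens at 0. In step $i\ge1$, obtain $\mathcal P_i$ from $\mathcal P_{i-1}$ by deleting the primes that divide the difference of two distinct occupied positions. Each step deletes fewer than $\ell T^2$ primes, so $\mathcal P_i\ne\emptyset$.

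Let $p\in\mathcal P_i$ and $q\in\mathcal P$. By $(*)$ for $i-1$ and nonnegativity, $y_i^{pq}(\alpha,\gamma,\kappa)$ vanishes unless $(\alpha,\gamma)$ are the residues of an occupied position $w$. This $w$ is determined by $\alpha$. So (1) gives, for every occupied $w$,
$$y_i^{pq}(w,w,\kappa)=y_i^p(w,\kappa).\tag{2}$$

Fix $p_0\in\mathcal P_i$. By $(*)$ and (2), there are $y_i^{p_0}(w,0)+y_i^{p_0}(w,1)$ tokens at an occupied position $w$. Give the mark $\kappa$ to $y_i^{p_0}(w,\kappa)$ of them. By (2) for $p_0$ and the second equation in (1), for every $q\in\mathcal P$ the number $y_i^q(\gamma,\kappa)$ counts the tokens with mark $\kappa$ and residue $\gamma$ modulo $q$.

Substituting this back into (2), we see that for all $p\in\mathcal P_i$ and $q\in\mathcal P$, the number $y_i^{pq}(\alpha,\gamma,\kappa)$ counts the tokens with mark $\kappa$ and residues $(\alpha,\gamma)$. Advancing the tokens marked 1 by $a_i$ establishes $(*)$ for $i$.

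All flow ends at $(N,a_0,a_0)$. So the final position of any token is congruent to $a_0$ modulo every $q\in\mathcal P$. Since $|\mathcal P|\ge\ell$, this position equals $a_0$. □

## 3. Separating the dominance problem from the validity and membership problems

A simplicial cone $C\subseteq R^n$ has affine coordinates $s$ in which it is $R^n_+$ and its apex is 0. In these coordinates, split cuts are the intersection cuts of Balas [1].

**Lemma 4.** Let $\varphi=e+\sum_i\lambda_is_i$ define a split disjunction. If $e\notin(0,1)$, its split cuts are valid for $C$. If $0<e<1$, put
$$\psi_i=\max\left\{\frac{\lambda_i}{1-e},\frac{-\lambda_i}{e}\right\}\ \ge|\lambda_i| .$$
Then $\sum_i\psi_is_i\ge1$ is a split cut, and on $C$ it implies every split cut from this disjunction.

*Proof.* If $e\notin(0,1)$, the apex satisfies the disjunction, and so do all sufficiently distant points of each extreme ray. The convex hull of these points is $C$.

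Let $0<e<1$. On $C$, each of $\varphi\ge1$ and $\varphi\le0$ implies the stated inequality. Conversely, let $s\ge0$ and $S=\sum_i\psi_is_i\ge1$. Let $s^0$ be the part of $s$ on the coordinates with $\lambda_i=0$, and let $\mathbf e_i$ be the $i$th unit vector. Then $s$ is a convex combination of the points $s^0+(S/\psi_i)\mathbf e_i$ with $\psi_i>0$, and all of them satisfy the disjunction. □

Replacing $\varphi$ by $1-\varphi$ changes neither the disjunction nor $\psi$.

As in [8], we let the disjunctions range over a prescribed lattice. The cones in [8] have $e=\frac12$, so that $\psi_i=2|\lambda_i|$. We arrange instead that $e$ is very small. A negative $\lambda_i$ then makes the cut useless, and this enforces the sign constraints of Section 2.

Take a system $Hy=g$ and integers $r\ge1$ and $T\ge2$. Let $\Delta\ge1$ be an integer bound on the absolute values of the entries of $H$ and $g$. Compute an integer $U\ge1$ of polynomial length such that, if the system has a solution in $Z^m_+$, it has one with entries at most $U$ [18, Chapter 17]. Put
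$$\eta=\frac1{2Umr},\qquad \delta=\frac{\eta}{rT^2},\qquad M=\frac{(m+1)\Delta}{\eta},$$
and define the full-dimensional lattice
$$L=\{(t,y)\in Z^{1+m}\mid Hy\equiv tg \pmod M\}.\tag{3}$$
Its dual $L^*$ consists of the vectors having an integer inner product with every vector of $L$.

Our integer program has variables $\xi=(\xi_0,\dots,\xi_m)\in L^*$ and $v\in Z^r$. With $\bar v=\frac1r\sum_jv_j$, it reads
$$\min\ \xi_0+U\sum_{i=1}^m\xi_i\quad\text{subject to}\quad
\begin{cases}\xi_0\ge\bar v,\\ \xi_i\ge0,&1\le i\le m,\\ v_j\ge-1+\delta,&1\le j\le r.\end{cases}\tag{4}$$
A basis of $L^*$, computable in polynomial time, identifies $L^*\times Z^r$ with $Z^n$, where $n=m+1+r$. After the homogeneous rows are scaled to be integral, the constraints define a rounding cone. We have $z_{LP}=-1+\delta$ and $z_{IP}=0$.

**Lemma 5.** (i) If $\operatorname{den}(H,g)=1$, one Chvátal cut closes the whole gap of (4).

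(ii) If $\operatorname{den}(H,g)\ge T$, any $k\le r$ split cuts close at most the fraction
$$\frac{k+2}{r}+\frac1T\left(1-\frac kr\right).$$

*Proof.* (i) Let $Hy=g$ with $y$ integral and $0\le y_i\le U$. Since $(1,y)\in L$, the form $\xi_0+\sum_iy_i\xi_i$ is integral on the lattice. It is at least $-1+\delta$ on the cone, so $\xi_0+\sum_iy_i\xi_i\ge0$ is a Chvátal cut. On the cone, the objective is at least this form.

(ii) Use the slack coordinates $\sigma_0=\xi_0-\bar v$, $\sigma_i=\xi_i$ and $s_j=v_j+1-\delta$. The objective equals
$$z_{LP}+\sigma_0+U\sum_{i=1}^m\sigma_i+\frac1r\sum_{j=1}^rs_j .$$
A disjunction is given by $\varphi=t\xi_0+\sum_iy_i\xi_i+\sum_jq_jv_j+c_0$, where $(t,y)\in L$, $q\in Z^r$ and $c_0\in Z$. In slack coordinates,
$$\varphi=e+t\sigma_0+\sum_iy_i\sigma_i+\sum_j\lambda_js_j,\qquad \lambda_j=q_j+\frac tr .$$
Here $\nu=\sum_j\lambda_j=t+\sum_jq_j$ is an integer, and $e=(c_0-\nu)+\delta\nu$. By Lemma 4 we may discard the disjunctions with $e\notin(0,1)$. The others have $\nu\ne0$. Replacing $\varphi$ by $1-\varphi$ if necessary, we assume $\nu\ge1$.

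Choose a set $J\subseteq\{1,\dots,r\}$ of size $k$ that contains, for each remaining disjunction with $t=0$, an index $j$ with $q_j\ne0$. Consider the point
$$\sigma_0=\frac1r,\qquad \sigma_i=\eta\ \ (i\ge1),\qquad s_j=1\ \ (j\in J),\qquad s_j=\frac1T\ \ (j\notin J).$$
We claim that it satisfies the inequality of Lemma 4 for each of these disjunctions.

Each $\psi$ is at least the absolute value of the corresponding coefficient of $\varphi$. This proves the claim if $\nu\ge T$, if $t=0$, if $|t|\ge r$, or if some $|y_i|\ge1/\eta$. Assume that none of these holds. Then $e=\delta\nu<\delta T$.

Suppose that one of the coefficients $t,y_i,\lambda_j$ is negative. It is then at most $-1/r$, so its $\psi$ exceeds $1/(r\delta T)$. Every coordinate of our point is at least $\eta/T$. This single term therefore contributes at least $\eta/(r\delta T^2)=1$, and the claim holds.

Suppose finally that all these coefficients are nonnegative. Then $1\le t<r\le1/\eta$ and $0\le y_i<1/\eta$. The entries of $Hy-tg$ are multiples of $M$ of absolute value less than $M$, so $Hy=tg$. Hence $t\ge T$. Also $q_j\ge-t/r>-1$, so $q_j\ge0$. This gives $\nu\ge t\ge T$, contrary to our assumption. The claim is proved.

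If the cuts close the fraction $\theta\le1$, evaluating the objective at our point gives
$$\theta(1-\delta)\le\frac1r+\frac1{2r}+\frac kr+\frac1T\left(1-\frac kr\right).$$
Since $\delta\le1/(2r)$, the bound follows. □

**Theorem 6.** Fix $0<\varepsilon<1$. Given a rounding cone in $R^n$ and an objective, it is NP-hard to distinguish the following cases.

(a) One Chvátal cut closes the whole gap.

(b) At least $n-n^\varepsilon$ split cuts are needed to close the whole gap.

In particular, the dominance problems for Chvátal cuts and for split cuts are NP-hard on rounding cones.

*Proof.* It is NP-hard to distinguish $\operatorname{den}(H,g)=1$ from $\operatorname{den}(H,g)\ge2$. Apply Lemma 5 with $T=2$ and $r=(m+5)^{\lceil1/\varepsilon\rceil}$. The first case gives (a). In the second case, if $k\le r$ cuts close the whole gap, then $\frac12(1-k/r)\le2/r$. Thus $k\ge r-4=n-(m+5)\ge n-n^\varepsilon$. □

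**Theorem 7.** Fix $0<\varepsilon<1$. Given a rounding cone in $R^n$ and an objective, it is NP-hard to distinguish the following cases.

(a) One Chvátal cut closes the whole gap.

(b) For every $k$, any $k$ split cuts close at most the fraction $(1+\varepsilon)\dfrac kn+n^{\varepsilon-1}$ of the gap.

With $n^{-1/9}$ in place of $n^{\varepsilon-1}$, the result does not depend on Lemma 1.

*Proof.* Take an instance of Lemma 2 with $\varepsilon/2$ in place of $\varepsilon$. Apply Lemma 5 with $T=\lfloor m^{1-\varepsilon/2}\rfloor$ and $r=(m+1)\lceil1/\varepsilon\rceil$. Then $n\le(1+\varepsilon)r$ and $n=O(m)$. For $k\le r$, the bound of Lemma 5(ii) is at most
$$(1+\varepsilon)\frac kn+\frac2r+\frac1T\le(1+\varepsilon)\frac kn+n^{\varepsilon-1},$$
because $m$ is large. For $k>r$ the bound in (b) exceeds 1. For the last statement, use Lemma 3 and $T=\lfloor m^{2/17}\rfloor$, noting that $2/17>1/9$. □

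Neither theorem can be improved by much.

**Proposition 8.** Consider a rounding cone in $R^n$ and an objective with a finite positive gap.

(i) For $1\le k\le n$, one can find in polynomial time $k$ Chvátal cuts that close at least the fraction $k/n$ of the gap.

(ii) For an integer $\mu\ge2$, the case where one Chvátal cut closes the whole gap can be told from the case where at least $n-\mu$ split cuts are needed, in time $\mu^{O(\mu)}$ times a polynomial in the input length.

*Proof.* Put $s=Ax+b$ and $w=cA^{-1}\ge0$. Then $cx=ws-wb$, and the gap is $wb$.

(i) Rounding row $j$ gives $s_j\ge b_j$. Round the $k$ rows with the largest values of $w_jb_j$.

(ii) If more than $\mu$ entries of $b$ vanish, then fewer than $n-\mu$ rounded rows close the gap, which excludes the second case. Assume that at most $\mu$ entries vanish.

The strongest Chvátal cut with normal $\pi=\lambda A\in Z^n$, where $\lambda\ge0$, is $\lambda s\ge f$ with $f=\lambda b-\lfloor\lambda b\rfloor$. It closes the whole gap if and only if $f>0$ and $(wb)\lambda_j\le fw_j$ for all $j$. Multiplying these inequalities by $b_j$ and adding gives $\lambda b\le f$. Hence $\lambda b=f$, and equality holds for every $j$ with $b_j>0$. So we must decide whether some $\lambda$ with $\lambda A\in Z^n$ satisfies
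$$\lambda\ge0,\qquad 0<\lambda b<1,\qquad (wb)\lambda_j\le(\lambda b)w_j\quad(1\le j\le n).$$
On the support of $b$, any solution is proportional to $w$. The solutions therefore lie in a known rational subspace of dimension at most $\mu+1$. The strict inequalities can be replaced by weak ones, because the values $\pi A^{-1}b$ have a known common denominator. Kannan's algorithm [15] now gives the stated time. □

By (ii), the term $n^\varepsilon$ in Theorem 6 cannot be reduced to $n^{o(1)}$ unless every problem in NP has a subexponential algorithm. By (i) and Theorem 7, the improvement of the bound by the best single cut of a rounding cone can be approximated within a factor $n$, but not within $n^{1-\varepsilon}$ unless P = NP. For a budget of $k\ge n^\gamma$ cuts, with $\gamma>0$ fixed, the guarantee $k/n$ cannot be improved by any constant factor unless P = NP.

The factor $n^{1-\varepsilon}$ is out of reach for split cuts on the cones of [8]. Suppose that the apex $\beta$ is half-integral and that the objective is $\sum_iw_is_i$ with all $w_i>0$. By Lemma 4, a disjunction with $2\pi\beta$ odd raises the bound by $\min_iw_i/(2|\lambda_i|)$, and the other disjunctions do not raise it. The vectors $\pi$ with $2\pi\beta$ odd form a coset of a lattice, so finding the best one is a closest vector problem in the $l_\infty$-norm. Peikert [17] showed that the gap version of that problem is in coNP for a factor $O(\sqrt{n\log n})$. NP-hardness for larger factors on such cones would imply NP = coNP.

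## 4. Recognizing the facets that are split cuts

Let $ax\ge a_0$ define a facet of a full-dimensional integer hull, where the entries of $a$ are relatively prime integers. Both closures are described by finitely many cuts [6, 18]. Hence this inequality is valid for a closure if and only if it is itself a cut, up to scaling. For Chvátal cuts this happens exactly when $\min\{ax\mid x\in P\}>a_0-1$, so one linear program settles the question; see Hartmann, Queyranne and Wang [14].

For split cuts the question is related to deciding whether a lattice simplex has width one, which Sebő [19] proved NP-complete. We want a polynomial gap as well. For this we need a lattice that keeps the facet valid without supplying any strong split cut. Its cyclic pattern is similar to that of the wide empty simplices in [19].

**Lemma 9.** For integers $d\ge2$ and $M\ge1$, let $\Lambda$ be the lattice of all $(u,l_0,\dots,l_d)\in Z^{d+2}$ with
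$$u+\sum_{i=1}^d2^il_i\equiv0\pmod{2^d-1},\qquad u\equiv\sum_{i=0}^dl_i\pmod M .$$

(i) A nonnegative vector of $\Lambda$ with $u=\sum_{i=0}^dl_i\ge1$ has $u\ge d/2$.

(ii) No vector $(\omega,w_0,\dots,w_d)\in\Lambda^*$ has $\omega>0$, $w\ge0$ and $\omega+\sum_{i=0}^dw_i<1$.

*Proof.* (i) The first congruence writes a positive multiple of $2^d-1$ as a sum of at most $2u$ powers of 2. Read the exponents modulo $d$, and repeatedly merge two equal powers into one. This preserves the sum modulo $2^d-1$ and ends with a nonempty subset of $\{1,2,\dots,2^{d-1}\}$. That subset must be the whole set, so $2u\ge d$.

(ii) Suppose that such a vector exists, and read the index $d+1$ as 1. For $1\le i\le d$, the vector with $l_i=2$, $l_{i+1}=l_0=-1$ and all other entries zero lies in $\Lambda$. So the numbers $2w_i-w_{i+1}-w_0$ are integers. Each is greater than $-1$ and their sum is less than 1, so they all vanish. Thus $w_{i+1}-w_0=2(w_i-w_0)$ around the cycle, which forces $w_i=w_0$ for all $i$.

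The vector with $u=1$, $l_0=2$, $l_d=-1$ and all other entries zero also lies in $\Lambda$. Hence $\omega+2w_0-w_d=\omega+w_0$ is an integer. But it lies strictly between 0 and 1. □

**Theorem 10.** Given a simplicial cone $C\subseteq R^n$ and a linear form $h$ such that the integer hull of $C$ is $C\cap\{h\ge0\}$ and $h\ge0$ defines a new facet, it is NP-hard to distinguish the following cases.

(a) The inequality $h\ge0$ is a split cut.

(b) For the objective $h$, the whole split closure closes at most the fraction $n^{-1/9}$ of the gap.

*Proof.* Take a system $Hy=g$ from Lemma 3, with $\Delta$ as before. Put
$$T=\lfloor m^{2/17}\rfloor,\quad d=2T,\quad n=m+d+4,\quad \eta=\frac1{nT},\quad \delta=\frac{\eta^2}4,\quad K=\frac1\eta+2,\quad M=\frac{2n\Delta}\eta .$$
With this $M$, let $L$ be the lattice (3) and let $\Lambda$ be the lattice of Lemma 9. Put $\Gamma=L\times\Lambda\subseteq Z^{n-1}$. Call the coordinate $t$ of $L$ and the coordinate $u$ of $\Lambda$ *special*, and let $\tau$ be the sum of their unit vectors.

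The integer points will be the points $(\xi,h)\in\Gamma^*\times Z$. They include $p_0=(0,0)$ and $p_i=(\mathbf e_i,0)$ for $1\le i\le n-1$. Let
$$\beta=(\delta\tau,-K),\qquad C=\Big\{\beta+\sum_{i=0}^{n-1}s_i(p_i-\beta)\ \Big|\ s\ge0\Big\}.$$
This is a simplicial cone, and $h=K(S-1)$ on it, where $S=\sum_is_i$.

*The integer hull.* At a point of $C$ with $S<1$ we have $\xi=(1-S)\delta\tau+\sum_{i\ge1}s_i\mathbf e_i$. The part of $\xi$ on the coordinates of $\Lambda$ is nonnegative, is positive in the special coordinate, and has sum at most $(1-S)\delta+S<1$. By Lemma 9(ii), $\xi\notin\Gamma^*$. So every integer point of $C$ has $h\ge0$.

The rational polyhedron $C\cap\{h\ge0\}$ has the integer vertices $p_0,\dots,p_{n-1}$. It is therefore the integer hull, and $h\ge0$ is its only new facet. A set of cuts closes the fraction $\min S$ of the gap, where the minimum is over the points of $C$ that satisfy the cuts.

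*The cuts.* A disjunction is given by $\varphi=z\xi+qh+c_0$, where $z=(t,y,u,l)\in\Gamma$ and $q,c_0\in Z$. We have
$$\varphi(p_0)=c_0,\qquad \varphi(p_i)=z_i+c_0\ \ (i\ge1),\qquad e=\varphi(\beta)=\delta(t+u)-qK+c_0 .$$
Assume $0<e<1$. In Lemma 4 we have $\lambda_i=\varphi(p_i)-e$, and $\varphi(p_i)$ is an integer. Hence
$$\psi_i\ge|\varphi(p_i)|,\qquad \psi_i=1\ \text{ if }\varphi(p_i)\in\{0,1\},\qquad \psi_i>1/e\ \text{ if }\varphi(p_i)<0.\tag{5}$$

If $Hy=g$ has a 0,1 solution $y$, take $z=(1,y,0,0)$ and $q=c_0=0$. Then $e=\delta$ and every $\psi_i$ equals 1. The cut is $S\ge1$, that is, $h\ge0$. This is case (a).

Now let $\operatorname{den}(H,g)\ge T$. Define $s^*$ by $s_i^*=\eta+1/T$ for the two special indices and $s_i^*=\eta$ for the others. Then $\sum_is_i^*=3/T\le n^{-1/9}$, since $m$ is large. To obtain (b), we show that $\sum_i\psi_is_i^*\ge1$ for every disjunction with $0<e<1$.

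By (5), this holds if some $|\varphi(p_i)|\ge1/\eta$. Otherwise $|c_0|<1/\eta$ and all $|z_i|<2/\eta$, so that $|\delta(t+u)|<\eta$. It follows that $|q|K<1+\eta+1/\eta<K$, and so $q=0$. Since $e$ is not an integer, $t+u\ne0$. Replacing $\varphi$ by $1-\varphi$ if necessary, we assume $t+u\ge1$. Then $c_0=0$, $e<\eta$, and $\varphi(p_i)=z_i$ for $i\ge1$.

If some $z_i$ is negative, then (5) gives $\psi_is_i^*>\eta/e>1$. So let $z\ge0$. Because all $z_i<2/\eta$, the congruences modulo $M$ that define $L$ and $\Lambda$ hold as equations. If $t\ge1$, then $t\ge\operatorname{den}(H,g)\ge T$. Otherwise $u\ge1$, and Lemma 9(i) gives $u\ge T$. In either case, a special index has $\psi_is_i^*\ge1$. □

The point $s^*$ is cut off by the split closure in case (a) and belongs to it in case (b). We obtain the following result.

**Corollary 11.** For split cuts, the dominance problem, the validity problem and the complement of the membership problem are NP-hard even for simplicial cones whose integer hull is given and is obtained by adding one inequality.
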